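# HOW MUCH CAN FAILURE ATTRIBUTION SAVE? TIGHT REGRET EXPONENTS FOR PAIRING AGENTS FROM A RANDOM POPULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the sequential-stage model of collaboration, outcomes do not identify an agent's competence, whereas labels naming the failed stage do. We determine how much regret such labels can save. We consider $N$ implementers, $N$ verifiers and a large horizon $T$, with $N\ge\log^2T$. Competences and compatibilities are drawn once, independently, from known priors with upper-tail exponents $\alpha\ge1$ and $\kappa\ge0$. All rates are up to logarithmic factors.

For uniform priors, the optimal Bayesian regret is $\min\{T^{3/5},N\}$ both with perfect attribution and with none. Attribution can improve the exponent only if $\alpha<2$ and $\alpha<\kappa<4$. In that region every known invertible label channel does improve it, provided the compatibility prior is smooth. The improvement has a sharp limit: if competences are bounded away from one, the optimal outcome-only regret is at most the $6/5$ power of the optimal regret under any attributor. Without that restriction the power is $4/3$. Both powers are attained.

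## 1 INTRODUCTION

Anonymous (2027) models an implementer $i$ and a verifier $j$ as succeeding with probability $a_ib_jk_{ij}$, a product of two competences and a compatibility. That paper proves that outcomes do not identify the factors, and that failure labels from an invertible channel do. It then builds a coordinator, LPC, around such labels. A coordinator's objective, however, is to complete tasks, and the theorem leaves open how many more tasks the labels let it complete.

The question is most interesting in a large population. There are $N^2$ pairings, and judging agents individually is the way to avoid trying them all. We study it in a random population, as in the testbed of Anonymous (2027), and compare the best policy that has labels with the best policy that does not.

**A good pair certifies both of its members.** A low success rate is ambiguous, but a success rate near the ceiling forces all three factors to be near theirs. A coordinator without labels can therefore certify an agent by finding it one excellent partner. A coordinator with labels can measure the agent directly, but it loses reward on every measurement unless it first finds a good partner. Both must search for partners, and this limits what labels can save.

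**Contributions.** We assume two pools of agents, stationary parameters, known independent priors with power tails, and $N\ge\log^2T$.

**(1)** We give a screening policy that works with or without labels (Section 3).

**(2)** We prove matching lower bounds against all adaptive policies, which determine the regret exponents in both $N$ and $T$ (Theorem 1). For some tails, the outcome-only lower bound needs a smooth compatibility prior.

**(3)** We identify the tails for which attribution can help polynomially (Corollary 1). Uniform priors and LPC's own Beta priors are not among them.

**(4)** We find the largest possible gain: the power $6/5$ for competences bounded away from one, and $4/3$ in general (Corollary 2).

**Related work.** Bandits with many independent arms were studied by Berry et al. (1997), Wang et al. (2008) and Bayati et al. (2020), from whom we take the tail assumption and the idea of subsampling. For independent arms with tail exponent $d\ge1$, the rate is $T^{d/(d+1)}$. Treating our pairs as unrelated arms gives $T^{3/4}$ for uniform priors, which we improve to the optimal $T^{3/5}$.

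Rank-one, factored and low-rank bandits share information between pairs (Katariya et al., 2017; Zimmert & Seldin, 2018; Bayati et al., 2022; Stojanovic et al., 2023). They assume low rank, or a best row that is best against every column. Independent compatibilities generally destroy both properties. Our outer scheme of subsampling, filtering and running UCB follows Bayati et al. (2022), with a different filter. Johari et al. (2018) learn worker types from team outcomes that are set by the strongest or weakest member.

Our lower bound counts the useful edges that an adaptive searcher can expose, in the spirit of the subgraph query problem (Conlon et al., 2018). It uses a version of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024). The exponent $\min\{\kappa,2\}$ below is familiar from nonregular location estimation (Ibragimov & Has'minskii, 1981).

## 2 PROBLEM FORMULATION

**Agents and plans.** There are $N$ implementers and a separate pool of $N$ verifiers. In each episode the coordinator plays a pair $(i,j)$. Three independent stages succeed with probabilities $a_i$, $b_j$ and $k_{ij}$, and the task succeeds if all three do. Write

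$$a_i=a^*(1-x_i),\qquad b_j=b^*(1-y_j),\qquad k_{ij}=k^*(1-z_{ij}),$$

with *ceilings* $a^*,b^*,k^*\in(0,1]$ and *deficits* $x_i,y_j,z_{ij}\in[0,1]$. Put $p^*=a^*b^*k^*$, and define the pair's deficit $w_{ij}$ by $p_{ij}=a_ib_jk_{ij}=p^*(1-w_{ij})$. Then

$$\max\{x_i,y_j,z_{ij}\}\le w_{ij}\le x_i+y_j+z_{ij}.\tag{1}$$

**Definition 1 (Random population).** Let $\alpha\ge1$ and $\kappa\ge0$. In an *$(\alpha,\kappa)$-population*, all deficits are independent, and each of the three families is identically distributed. There are constants $c_0,C_0>0$ such that, for $u\in(0,1]$:

- $x_i$ and $y_j$ have densities at most $C_0u^{\alpha-1}$ at $u$, and each is at most $u$ with probability at least $c_0u^\alpha$;
- $c_0u^\kappa\le\Pr(z_{ij}\le u)\le C_0u^\kappa$, and $\mathbb Ez_{ij}>0$.

Uniform priors on intervals have $\alpha=\kappa=1$. So do the $\mathrm{Beta}(2,1)$ competences and $\mathrm{Beta}(6,1)$ compatibilities that LPC uses as beliefs. An atom of fully compatible pairs gives $\kappa=0$. Throughout, $d=2\alpha+\kappa$.

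**Definition 2 (Smoothness).** Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The compatibility prior is *smooth* if, for all $0\le h\le\delta\le\frac12$ with $\delta>0$,

$$H^2\big(\mathrm{law}(k),\mathrm{law}((1-h)k)\big)\le C_0\,\delta^{\min\{\kappa,2\}}\log(2/\delta).$$

We use this only when $\kappa>1$. It then holds whenever $k/k^*\sim\mathrm{Beta}(m,\kappa)$ with $m>0$ (Appendix A.1).

**Feedback.** The coordinator always sees the outcome. With attribution, it also sees a label after each failure. The label is drawn from the column of a known confusion matrix $M$ indexed by the first failing stage, $\mathsf I$, $\mathsf T$ or $\mathsf X$.

**Objective.** The coordinator knows the priors, $N$ and $T$. Its Bayesian regret is

$$\mathbb E\sum_{t=1}^T\Big(\max_{i,j}p_{ij}-p_{i_tj_t}\Big).$$

Let $R_O$ be the infimum over outcome-only policies, and $R_M$ the infimum over policies that also see labels from $M$. Since labels can be ignored, $R_M\le R_O$. The *loss* of a sequence of episodes is $\sum_tw_{i_tj_t}$, which bounds its regret.

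Constants $c,C>0$ may change from line to line. They depend only on the priors and, in upper bounds that use labels, on $M$. We write $\ell=\log T$.

## 3 WITNESS SCREENING

The policy repeatedly halves a tolerance $\delta$ and discards agents whose deficit exceeds it. The main quantity is an exponent $\gamma$: screening one agent at precision $\delta$ will cost about $\delta^{-\gamma}+\delta^{-1}$. We use

$$\gamma_O=\min\{\kappa,2\},\qquad \gamma_A=\min\Big\{\kappa,\frac{2\kappa}{\kappa+1}\Big\},\qquad \gamma_P=\min\{\kappa,1\}.$$

These apply, respectively, to outcomes only, to an invertible $M$, and to perfect labels ($M=I$) with $a^*=b^*=1$. Given $\gamma$, define

$$g=\max\{\alpha,\gamma\},\qquad \beta=\max\Big\{\kappa,\frac{gd}{\alpha+g}\Big\},\qquad \rho(\gamma)=\min\big\{T^{\beta/(\beta+1)},\,N^{2\beta/d}\big\}.\tag{2}$$

Note that $\beta\ge d/2\ge1$.

### 3.1 Testing a pair

The *pair test at scale $\eta\in(0,1]$* runs through $s=1,\frac12,\frac14,\dots$, ending with the first $s\le\eta/8$. For each $s$ it plays the pair $\lceil C\ell/s^2\rceil$ times and computes $\hat w=1-(\text{mean outcome})/p^*$. It rejects as soon as $\hat w>\eta/4+s$, and otherwise passes the pair.

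Suppose every estimate is within $s$ of $w$. A pair with $w\le\eta/4$ then passes, and a pair with $w>\eta/2$ is rejected by the first $s\le w/4$. In all cases,

$$\text{loss of the test}\le C\ell/\max\{w,\eta\}.\tag{3}$$

### 3.2 Screening an agent

The policy uses the first $n$ agents of each pool and maintains survivor sets $\hat I$ and $\hat J$. We describe a round at scale $\delta$ for an implementer $i\in\hat I$. Verifiers are treated symmetrically, and both sides use the survivor sets from the start of the round.

Let $\eta=\delta$ if $\gamma=\kappa$, and $\eta=\delta^{\gamma/\kappa}$ otherwise. Thus $\eta\ge\delta$ and $\eta^\kappa=\delta^\gamma$. A *witness search* draws $\lceil C\ell\eta^{-\kappa}\rceil$ partners uniformly from $\hat J$, with replacement, and tests each resulting pair at scale $\eta$. A pair that passes is a *witness*. An agent whose search finds no witness is discarded.

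One of four rules applies.

- **(W) Any feedback, $\gamma=\kappa$.** Run a witness search, and keep the agent if it has a witness.
- **(A) Invertible $M$, $\gamma=\gamma_A<\kappa$.** Run a witness search and play one witness $\lceil C\ell/\delta^2\rceil$ times. Estimate the agent's deficit from the labels by inverting $M$. Keep the agent if the estimate is at most $\delta/4$.
- **(P) Perfect labels, $a^*=b^*=1$, $\gamma=\gamma_P<\kappa$.** Run a witness search and play one witness $\lceil C\ell/\delta\rceil$ times. Keep the agent if its own stage is blamed in at most a $\delta/6$ fraction of these episodes.
- **(O) Outcomes only, $\gamma=2<\kappa$.** Play $\lceil C\ell/\delta^2\rceil$ episodes, each with a uniformly random partner among all $n$. Keep the agent if $1-(\text{mean outcome})/(p^*\theta)\le\delta/4$, where $\theta=\mathbb E(1-y)\,\mathbb E(1-z)$.

### 3.3 The schedule

For a large constant $C_1$, set

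$$n=\min\big\{N,\lceil C_1\ell\,T^{d/(2\beta+2)}\rceil\big\},\qquad \nu=\frac{n}{C_1\ell},\qquad \varepsilon=\nu^{-2/d}.$$

Let $\delta_0$ be the smallest power of $\frac12$ that is at least $\max\{6\varepsilon,\nu^{-1/(\alpha+\gamma)}\}$. Start from $\hat I=\hat J=\{1,\dots,n\}$ and run rounds at $\delta=1,\frac12,\dots,2\delta_0$. Then run UCB1 (Auer et al., 2002) on $\hat I\times\hat J$ until the horizon.

## 4 ANALYSIS: WHEN ATTRIBUTION HELPS, AND BY HOW MUCH

All statements in this section concern an $(\alpha,\kappa)$-population, with $T$ at least a constant and $N\ge\log^2T$. We write $R\approx\rho$ for

$$c\,\rho/\log^4\rho\;\le\;R\;\le\;C\rho\log^6T.$$

Proofs are in Appendix A.

**Theorem 1 (Optimal regret).**

1. ***Outcomes only.*** *$R_O\approx\rho(\gamma_O)$, where the lower bound assumes a smooth compatibility prior if $\gamma_O>\alpha$.*
2. ***Attribution, ceilings below one.*** *If $a^*,b^*<1$ and $M$ is invertible, then $R_M\approx\rho(\gamma_A)$. The upper bound does not need $a^*,b^*<1$, and the lower bound does not need invertibility.*
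3. ***Perfect attribution, ceilings equal to one.*** *If $a^*=b^*=1$ and $M=I$, then $R_M\approx\rho(\gamma_P)=\rho(0)$. The lower bound holds for every $M$ and all ceilings.*

*The lower bounds in parts 2 and 3 hold even if the results of all three stages are revealed in every episode.*

The exponents have a simple reading. Without labels, one certifies an agent by trying $\delta^{-\kappa}$ partners, or by averaging over $\delta^{-2}$ episodes. With labels, one pays $\eta^{-\kappa}$ to find a partner of deficit $\eta$, and then $\eta/\delta^2$ to measure. For $\kappa>1$ the best $\eta$ gives $\delta^{-2\kappa/(\kappa+1)}$.

Screening $N$ agents then costs $N\delta^{\alpha-g}$, and trying all surviving pairs costs $(N\delta^\alpha)^2$. Balancing the two gives the second term of $\beta$. The first term, $\kappa$, is the cost of finding an excellent compatibility even among excellent agents.

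**Table 1: Optimal regret up to logarithms.** The rows with $\kappa=2$ assume a smooth compatibility prior.

| $(\alpha,\kappa)$ | Ceilings and channel | Outcomes only | With attribution |
|---|---|---|---|
| $(1,0)$ | any | $\min\{T^{1/2},N\}$ | same |
| $(1,1)$ | any | $\min\{T^{3/5},N\}$ | same |
| $(4/3,2)$ | $a^*,b^*<1$, $M$ invertible | $\min\{T^{14/19},N^{6/5}\}$ | $\min\{T^{7/10},N\}$ |
| $(1,2)$ | $a^*,b^*<1$, $M$ invertible | $\min\{T^{8/11},N^{4/3}\}$ | $\min\{T^{16/23},N^{8/7}\}$ |
| $(1,2)$ | $a^*=b^*=1$, $M=I$ | $\min\{T^{8/11},N^{4/3}\}$ | $\min\{T^{2/3},N\}$ |
| $(1,4)$ | any | $\min\{T^{4/5},N^{4/3}\}$ | same |

**Corollary 1 (Where attribution helps).** *Outside the region*

$$\alpha<2\quad\text{and}\quad\alpha<\kappa<4,$$

*every channel $M$ satisfies $R_M\le R_O\le CR_M\log^{10}T$. Inside it, if the compatibility prior is smooth and $M$ is invertible, then $R_M\le CR_O^{1-c}\log^{10}T$ for some $c>0$.*

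Attribution thus changes the exponent only when excellent pairings are rarer than excellent agents, but not so rare that the search for one dominates all other costs.

**Corollary 2 (The largest possible gain).** *For every channel $M$,*

$$R_O\le C\,R_M^{6/5}\log^{12}T\quad\text{if }a^*,b^*<1,\qquad\qquad R_O\le C\,R_M^{4/3}\log^{12}T\quad\text{for all ceilings.}$$

*Neither power can be reduced.*

The difficulty in the lower bound is that a policy may screen one pool finely and the other coarsely, and may treat agents within a pool unequally. We group verifiers by the number $r$ of partners they receive out of $B$ explored pairs. We then change measure twice: at precision $r^{-1/g}$ for verifiers and at precision $(r/B)^{1/g}$ for implementers. The product of the two precisions does not depend on $r$, so no uneven allocation improves the exponent.

## 5 DISCUSSION

These results are consistent with the non-identifiability theorem of Anonymous (2027), since a known prior makes outcomes informative about individuals. They are also consistent with that paper's experiments. As $N$ goes from 4 to 14, the reported margin over plan-level Thompson sampling grows from 0.54 to 1.68, while the gain from attribution stays between 0.21 and 0.23. Those populations are too small to test an exponent.

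Our bounds leave room for constant and logarithmic gains, which can matter in practice. They concern optimal policies rather than LPC itself, and they do not cover unknown priors, solo plans, drift or checkpoints. Inside the region of Corollary 1, two cases are only bracketed. For non-smooth priors without labels, the rate lies between $\rho(0)$ and $\rho(\gamma_O)$. For an invertible $M$ with a competence ceiling equal to one, outside part 3 of Theorem 1, it lies between $\rho(0)$ and $\rho(\gamma_A)$. We also do not determine the rate for singular channels in that region.

## REFERENCES

Anonymous. Predictive coordination of LLM agents via semantic failure attribution. Under review at ICLR, 2027.

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.

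M. Bayati, J. Cao, and W. Chen. Speed up the cold-start learning in two-sided bandits with many arms. arXiv:2210.00340, 2022.

D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 25(5), 1997.

D. Conlon, J. Fox, A. Grinshpun, and X. He. Online Ramsey numbers and the subgraph query problem. arXiv:1806.09726, 2018.

D. J. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. In *NeurIPS*, 2024.

I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

R. Johari, V. Kamble, A. K. Krishnaswamy, and H. Li. Exploration vs. exploitation in team formation. In *WINE*, 2018.

S. Katariya, B. Kveton, C. Szepesvári, C. Vernade, and Z. Wen. Stochastic rank-1 bandits. In *AISTATS*, 2017.

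S. Stojanovic, Y. Jedra, and A. Proutiere. Spectral entry-wise matrix estimation for low-rank reinforcement learning. arXiv:2310.06793, 2023.

Y. Wang, J.-Y. Audibert, and R. Munos. Algorithms for infinitely many-armed bandits. In *NeurIPS*, 2008.

J. Zimmert and Y. Seldin. Factored bandits. In *NeurIPS*, 2018.

## A PROOFS

### A.1 Preliminaries

**New pairs are fresh.** Condition on all competences, on the past, and on the compatibilities of the pairs already played. The deficit $z$ of a pair played for the first time then has its prior law, because nothing so far has depended on it.

**Good pairs exist.** For $u\in(0,1]$,

$$\Pr\Big(\min_{i,j\le n}w_{ij}>u\Big)\le2\exp(-cnu^\alpha)+\exp(-cn^2u^d).\tag{4}$$

Indeed, by the Chernoff bound each pool has at least $cnu^\alpha$ agents of deficit at most $u/3$, except with probability $\exp(-cnu^\alpha)$. Each pair of such agents independently has $z\le u/3$ with probability at least $cu^\kappa$. Now apply (1).

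**Beta priors are smooth.** Let $k/k^*\sim\mathrm{Beta}(m,\kappa)$ with $\kappa>1$. The density of $-\log(k/k^*)$ is $\psi(t)^2\propto e^{-mt}(1-e^{-t})^{\kappa-1}$ on $t>0$. Multiplying $k$ by $1-h$ shifts this variable by $s=-\log(1-h)\le2h$. Splitting at $t=2s$ and using Cauchy–Schwarz,

$$\int(\psi(t)-\psi(t-s))^2dt\le Cs^\kappa+s^2\int_s^\infty\psi'(t)^2dt.$$

We have $\psi'(t)^2\le Ct^{\kappa-3}$ for $t\le1$, and $\psi'(t)^2\le Ce^{-mt}$ for $t\ge1$. The right side is therefore at most $Ch^{\min\{\kappa,2\}}\log(2/h)$, which is increasing on $(0,\frac12]$. □

### A.2 A sequential change of measure

The next lemma is a form of the known subadditivity of Hellinger distance. We include a proof.

**Lemma 1.** *Let $P,Q$ be laws of a sequence $O_0,\dots,O_m$ that agree on $O_0$. Let $h_t$ be the squared Hellinger distance between their conditional laws of $O_t$ given the past. For every function $F$ of the sequence with values in $[0,D]$,*

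$$\mathbb E_PF\le4\,\mathbb E_QF+8D\,\mathbb E_Q\sum_th_t.$$

*Proof.* Let $p_t,q_t$ be the densities of $(O_0,\dots,O_t)$, and let $\Lambda_t=\sqrt{p_t/q_t}\in[0,\infty]$. Let $\sigma$ be the first $t$ with $\Lambda_t>2$, or $m$ if there is none. We have $\Lambda_0=1$ and $\mathbb E_Q[\Lambda_t\mid\text{past}]=\Lambda_{t-1}(1-h_t/2)$. The squared Hellinger distance between the laws stopped at $\sigma$ is therefore

$$2(1-\mathbb E_Q\Lambda_\sigma)=\mathbb E_Q\sum_{t\le\sigma}\Lambda_{t-1}h_t\le2\,\mathbb E_Q\sum_th_t.$$

On $E=\{\Lambda_\sigma>2\}$ we have $p_\sigma\le4(\sqrt{p_\sigma}-\sqrt{q_\sigma})^2$, so $P(E)\le8\,\mathbb E_Q\sum_th_t$. Off $E$ we have $p_m\le4q_m$. Add the two contributions. □

### A.3 Proof of the lower bounds in Theorem 1

It suffices to prove the lower bound for $\rho(\gamma)$ in three cases:

- **(a)** $\gamma\le\alpha$, with all stage results revealed;
- **(b)** $\gamma=\gamma_O>\alpha$, with outcomes only and a smooth prior;
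- **(c)** $\gamma=\gamma_A>\alpha$, with all stage results revealed and $a^*,b^*<1$.

A policy that sees all stage results can simulate any channel. In case (c) we have $\kappa>1$, so $\gamma=2\kappa/(\kappa+1)$.

In this subsection, for a large constant $C_2$ and a small constant $c_2$, put

$$\varepsilon=\max\{T^{-1/(\beta+1)},C_2N^{-2/d}\},\qquad\lambda=\log(1/\varepsilon),\qquad B=\lfloor c_2\varepsilon^{-\beta}/\lambda^4\rfloor.$$

Since $T$ is large and $N\ge\log^2T$, $\varepsilon$ is small and $B$ is large.

Fix a policy. Its *truncated run* ends after episode $T$, or after the episode in which its $B$-th distinct pair is first played, whichever comes first. In case (c) it also ends once $\sum_tz_{i_tj_t}\ge B$. Let $G$ be the bipartite graph of pairs played in the truncated run. It has at most $B$ edges.

**Lemma 2 (Limit on screening).** *Let $F_1,\dots,F_N$ be functions of $G$ and $(y_j)_j$ with values in $[0,D]$, such that $F_i=0$ whenever $i$ is isolated in $G$. For every $\delta\in(0,1]$,*

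$$\sum_i\mathbb E\big[F_i\mathbf 1\{x_i\le\varepsilon\}\big]\le C\Big(\frac\varepsilon\delta\Big)^\alpha\Big(\sum_i\mathbb EF_i+\lambda D\delta^gB\Big).\tag{5}$$

*The same holds with the two pools exchanged.*

*Proof.* In case (a), $g=\alpha$. Whether $i$ is ever played does not depend on $x_i$, and at most $B$ implementers are played. The left side is thus at most $C_0\varepsilon^\alpha DB$, which gives (5).

In cases (b) and (c), $g=\gamma$. Inequality (5) is trivial for $\delta<\varepsilon$, and for $\delta>\frac12$ it follows from the case $\delta=\frac12$. So let $\varepsilon\le\delta\le\frac12$.

Let $Z_i$ be the sum of $z_{i_tj_t}$ over the episodes of the truncated run with $i_t=i$. Set $s_i=\deg_G(i)$ in case (b), and $s_i=\deg_G(i)+Z_i$ in case (c). Then $\sum_is_i\le3B$. Fix $i$, and write $\mathbb E_x$ for expectation given $x_i=x$. We claim that, for $x,x'\in[0,\delta]$,

$$\mathbb E_xF_i\le4\,\mathbb E_{x'}F_i+C\lambda D\delta^\gamma\,\mathbb E_{x'}s_i.\tag{6}$$

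To prove this we apply Lemma 1, with $O_0$ containing all other competences and the policy's random seed.

*Case (b).* Add the exact success probability of each pair to the record when the pair is first played. Given the record, outcomes have the same law under $x$ and $x'$. The only observations whose conditional laws differ are the values $p_{ij}=a^*(1-x_i)b_jk_{ij}$ of new pairs at $i$. For each of these, $k_{ij}$ is fresh, so the two laws differ by a scale factor in $[1-\delta,1]$. By smoothness, each contributes at most $C\lambda\delta^\gamma$ to $\sum_th_t$. There are $\deg_G(i)$ of them, and (6) follows.

*Case (c).* Add the deficit $z$ of each pair to the record just before its first stage results. Let $\eta=\delta^{2/(\kappa+1)}$. Call it a *hit* when a pair at $i$ is revealed to have $z\le\eta$, and stop the record at the first hit. Let $F'=D$ if there is a hit, and $F'=F_i$ otherwise. Then $F'$ is a function of the stopped record, and $F_i\le F'\le F_i+D\mathbf 1\{\text{hit}\}$.

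Only the results of $i$'s implementation stage have different conditional laws. Their means differ by at most $\delta$ and lie in $[a^*/2,a^*]\subset(0,1)$, so each contributes at most $C\delta^2$. At most $Z_i/\eta$ of them precede a hit. By freshness, $\Pr_{x'}(\text{hit})\le C_0\eta^\kappa\,\mathbb E_{x'}\deg_G(i)$. Lemma 1, applied to $F'$, gives

$$\mathbb E_xF_i\le4\,\mathbb E_{x'}F_i+CD\Big(\eta^\kappa\,\mathbb E_{x'}\deg_G(i)+\frac{\delta^2}{\eta}\,\mathbb E_{x'}Z_i\Big).$$

Since $\eta^\kappa=\delta^2/\eta=\delta^\gamma$, this proves (6).

Now average (6) over $x$ drawn from the prior conditioned on $[0,\varepsilon]$, and over $x'$ drawn from the prior conditioned on $[0,\delta]$. All terms are nonnegative, so

$$\mathbb E[F_i\mathbf 1\{x_i\le\varepsilon\}]\le\frac{\Pr(x_i\le\varepsilon)}{\Pr(x_i\le\delta)}\,\mathbb E\big[4F_i+C\lambda D\delta^\gamma s_i\big].$$

The ratio is at most $C(\varepsilon/\delta)^\alpha$. Summing over $i$ gives (5). The proof for verifiers is identical. □

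**Lemma 3 (Limit on search).** *If $c_2$ is small enough, the probability that $G$ contains a pair with $w\le\varepsilon$ is at most $\frac14$.*

*Proof.* By (1), such a pair has $x,y,z\le\varepsilon$. If $\beta=\kappa$, freshness bounds the probability by $C_0B\varepsilon^\kappa\le\frac14$. So assume $\beta=gd/(\alpha+g)$.

Let $W$ be the number of edges of $G$ whose two endpoints both have deficit at most $\varepsilon$. Let $r$ range over the $K\le C\lambda$ powers of two in $[1,B]$. Let $V_r$ be the set of verifiers with degree in $[r,2r)$, so that $|V_r|\le B/r$. Put $U_r=\{j\in V_r:y_j\le\varepsilon\}$.

First apply Lemma 2 to verifiers, with $F_j=\mathbf 1\{j\in V_r\}$, $D=1$ and $\delta=r^{-1/g}$. This gives

$$\mathbb E|U_r|\le m_r:=C\lambda\,\varepsilon^\alpha r^{\alpha/g}B/r.$$

Put $D_r=16Km_r$. By Markov's inequality, the event $E=\{|U_r|\le D_r\text{ for all }r\}$ has probability at least $\frac{15}{16}$.

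Next fix $r$. Let $F_i$ be the number of neighbours of $i$ in $U_r$ if $|U_r|\le D_r$, and zero otherwise. Then $F_i\le D_r$ and $\sum_iF_i\le2rD_r$. Apply Lemma 2 to implementers, with $\delta=(r/B)^{1/g}$:

$$\sum_i\mathbb E[F_i\mathbf 1\{x_i\le\varepsilon\}]\le C\varepsilon^\alpha(B/r)^{\alpha/g}\,\lambda rD_r\le C\lambda^3\varepsilon^{2\alpha}B^{1+\alpha/g}.$$

Summing over $r$ yields $\mathbb E[W\mathbf 1_E]\le C\lambda^4\varepsilon^{2\alpha}B^{1+\alpha/g}$.

Let $W_0=\varepsilon^{-\kappa}/(16C_0)$. Since $\beta(1+\alpha/g)=d$, Markov's inequality gives

$$\Pr(W>W_0,\,E)\le C\lambda^4\varepsilon^dB^{1+\alpha/g}\le Cc_2\le\tfrac1{16}.$$

Finally, list the edges counted by $W$ in order of first play. By freshness, the probability that one of the first $\lfloor W_0\rfloor$ has $z\le\varepsilon$ is at most $W_0C_0\varepsilon^\kappa=\frac1{16}$. The three exceptional probabilities sum to less than $\frac14$. □

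**From search to regret.** By (4), for $C_2$ large, $\min_{i,j}w_{ij}\le\varepsilon/2$ with probability at least $\frac78$. By freshness and Chebyshev's inequality, the probability that $G$ has $B$ edges whose $z$-values sum to less than $B\,\mathbb Ez/2$ is at most $\frac18$.

Together with Lemma 3, this leaves an event of probability at least $\frac12$ on which none of the three exceptions occurs. On that event, every episode of the truncated run has $w>\varepsilon\ge2\min_{i,j}w_{ij}$, so its regret is at least $p^*w/2$. The loss of the run is:

- at least $T\varepsilon\ge\varepsilon^{-\beta}\ge B$, if it reaches the horizon;
- at least $B\,\mathbb Ez/2$, if it reaches $B$ distinct pairs;
- at least $B$, if it is stopped by the extra rule of case (c).

Regret after the truncation is nonnegative. The Bayesian regret is therefore at least $cB$. Since $c\rho(\gamma)\le\varepsilon^{-\beta}\le\rho(\gamma)$, this is at least $c\rho(\gamma)/\log^4\rho(\gamma)$. □

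### A.4 Proof of the upper bounds in Theorem 1

We use $n,\nu,\varepsilon,\delta_0$ from Section 3.3. For large $T$, $\nu$ is large, $n\le T$, $\varepsilon\le\frac18$ and $\delta_0\le\frac12$. Also $\varepsilon\ge1/\nu$, so there are $O(\ell)$ dyadic scales between $\varepsilon$ and $1$. We use repeatedly that

$$n\delta^{\alpha+\gamma}\ge C_1\ell\ \ (\delta\ge\delta_0),\qquad n\varepsilon^\alpha\ge C_1\ell,\qquad n^2\varepsilon^d=(C_1\ell)^2,\tag{7}$$

and that

$$\varepsilon^{-\beta}=\max\{\varepsilon^{-\kappa},\nu^{2g/(\alpha+g)}\}\le C\rho(\gamma).\tag{8}$$

We bound the regret of completing all screening rounds and then running UCB1 for $T$ further episodes. This can only overestimate the regret.

**Step 1: typical populations.** Let $I(u)=\{i\le n:x_i\le u\}$ and $J(u)=\{j\le n:y_j\le u\}$. With probability at least $1-1/T$, we have $\min_{i,j\le n}w_{ij}\le\varepsilon$, and the following hold in every round, for every $i\le n$, and also with the pools exchanged.

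- **(E1)** $cn\delta^\alpha\le|J(\delta/6)|\le|J(\delta)|\le Cn\delta^\alpha$.
- **(E2)** At least $cn\delta^\alpha\eta^\kappa$ verifiers $j\in J(\delta/12)$ have $z_{ij}\le\eta/12$.
- **(E3)** $\sum_{j\in J(\delta)}1/\max\{z_{ij},\eta\}\le C\ell n\delta^\alpha(1+\eta^{\kappa-1})$.
- **(E4)** Under rule (O), $\big|n^{-1}\sum_{j\le n}(1-y_j)(1-z_{ij})-\theta\big|\le\theta\delta/16$.

The bound on the minimum follows from (4) and (7). Statements (E1) and (E2) are Chernoff bounds for binomials whose means are at least $cC_1\ell$, by (7). For (E3), the Chernoff bound shows that at most $Cn\delta^\alpha v^\kappa$ verifiers in $J(\delta)$ have $z_{ij}\le v$, for each $v=\eta,2\eta,4\eta,\dots$ below $2$. Summing over these scales gives (E3). Statement (E4) is Hoeffding's inequality, since $n\delta^2\ge C_1\ell$ when $\gamma=2$. For $C_1$ large, a union bound covers all these events.

**Step 2: screening is correct.** We show that, at each scale $\delta=1,\frac12,\dots,\delta_0$,

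$$I(\delta/6)\subseteq\hat I\subseteq I(\delta),\qquad J(\delta/6)\subseteq\hat J\subseteq J(\delta).\tag{9}$$

This holds at $\delta=1$. It suffices to show that a round keeps every agent of deficit at most $\delta/12$ and discards every agent of deficit above $\delta/2$.

Suppose $x_i\le\delta/12$. Each partner counted in (E2) lies in $\hat J$ and gives $w_{ij}\le\eta/4$, by (1). By (E1), such partners form at least a $c\eta^\kappa$ fraction of $\hat J$. The search therefore draws one with high probability, and that pair passes its test. Conversely, every witness has $w\le\eta/2\le\frac12$. We now check the four rules.

- **(W)** Here $\eta=\delta$, so a witness implies $x_i\le\delta/2$.
- **(A)** Record the indicator vector of the label on a failure, and zero on a success. Multiplying by $M^{-1}$ gives a bounded vector with mean $(1-a_i,\ a_i(1-b_j),\ a_ib_j(1-k_{ij}))$, as in Anonymous (2027). A witness has $a_i\ge a^*/2$, so $x_i$ and $y_j$ are Lipschitz functions of this mean near its true value. By Hoeffding's inequality, either deficit is estimated to within $\delta/8$.
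- **(P)** The implementer is blamed with probability $x_i$, and the verifier with probability $a_iy_j\in[y_j/2,y_j]$. The blame probability is thus at most $\delta/12$ for an agent that must be kept, and above $\delta/4$ for one that must be discarded. The multiplicative Chernoff bound separates these cases.
- **(O)** By (E4) and Hoeffding's inequality, the deficit is estimated to within $\delta/8$.

Accuracy $\delta/8$ suffices in (A) and (O), because $\frac1{12}+\frac18\le\frac14<\frac12-\frac18$.

There are polynomially many estimates and searches in $T$. With large enough constants in the sample sizes, the probability that any of them fails is at most $1/T$. Such failures and atypical populations together add $O(1)$ to the regret. Below we count loss only up to the first failure.

**Step 3: the loss from screening.** By (1), (3), (9), (E1) and (E3), testing one random partner has expected loss at most $C\ell^2(1+\eta^{\kappa-1})$. A witness search therefore has expected loss at most

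$$C\ell^3(\eta^{-\kappa}+\eta^{-1})\le C\ell^3(\delta^{-\gamma}+\delta^{-1}).$$

The remaining episodes lose at most $C\ell\eta/\delta^2$ under (A), $C\ell/\delta$ under (P), and $C\ell/\delta^2$ under (O). Each of these equals $C\ell\delta^{-\gamma}$.

A round screens at most $Cn\delta^\alpha$ agents. Since $\alpha\ge1$, the total over all rounds is at most

$$C\ell^4n\,\delta_0^{\alpha-g}\le C\ell^5\nu^{2g/(\alpha+g)}\le C\ell^5\varepsilon^{-\beta}.$$

The first inequality is immediate if $g=\alpha$. If $g=\gamma$, it follows from $\delta_0\ge\nu^{-1/(\alpha+\gamma)}$.

**Step 4: the final bandit.** The best pair of the $n\times n$ block has deficit at most $\varepsilon\le\delta_0/6$, so it survives by (9). For rewards in $[0,1]$, UCB1 plays an arm of gap $\Delta>0$ at most $8\log T/\Delta^2+1+\pi^2/3$ times in expectation over $T$ rounds (Auer et al., 2002, proof of Theorem 1). A surviving pair whose deficit exceeds the best by $s$ therefore contributes at most $C\phi(s)$, where $\phi(s)=\min\{\ell/s,Ts\}$.

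We bound the sum of these contributions by nonnegative functions of the deficits alone, and then take expectations under the prior.

*Pairs with $w>2\varepsilon$.* Each contributes at most $C\ell/w$ and has $x,y\le\delta_0$. Summing over dyadic $v\in[2\varepsilon,1]$, their expected contribution is at most

$$C\ell n^2\sum_v\min\{\delta_0,v\}^{2\alpha}v^{\kappa-1}\le C\ell^4\nu^2\delta_0^{2\alpha}(1+\delta_0^{\kappa-1}).$$

By the choice of $\delta_0$,

$$\nu^2\delta_0^{2\alpha}\le C\max\{\varepsilon^{-\kappa},\nu^{2\gamma/(\alpha+\gamma)}\}\le C\varepsilon^{-\beta}.$$

This settles $\kappa\ge1$. If $\kappa<1$, then $\gamma=\kappa$ and $\varepsilon\le\nu^{-1/(\alpha+\kappa)}$, so $\delta_0\le C\nu^{-1/(\alpha+\kappa)}$. Hence

$$\nu^2\delta_0^{2\alpha+\kappa-1}\le\nu^2\delta_0^{\alpha+\kappa}\le C\nu\le C\varepsilon^{-\beta}.$$

*Pairs with $w\le2\varepsilon$.* Their contribution is at most

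$$C\sum_{(i,j)\ne(i',j')}\mathbf 1\{w_{ij},w_{i'j'}\le2\varepsilon\}\,\phi(|w_{ij}-w_{i'j'}|).$$

Consider a term with $i\ne i'$; terms with $i=i'$ are handled by exchanging the pools. Integrate over $x_i$ first. The value $w_{i'j'}$ does not depend on $x_i$. Where the indicator is nonzero, $w_{ij}$ has slope $(1-y_j)(1-z_{ij})\ge\frac12$ in $x_i$, and the density of $x_i$ is at most $C\varepsilon^{\alpha-1}$. Since $\int_0^1\phi\le C\ell^2$, the integral is at most $C\ell^2\varepsilon^{\alpha-1}$.

All other deficits in the term must be at most $2\varepsilon$. This has probability at most $C\varepsilon^{3\alpha+2\kappa}$ if $j\ne j'$, and at most $C\varepsilon^{2\alpha+2\kappa}$ if $j=j'$. By (7), the expected sum is at most

$$C\ell^2\big(n^4\varepsilon^{2d-1}+n^3\varepsilon^{2d-\alpha-1}\big)\le C\ell^6/\varepsilon\le C\ell^6\varepsilon^{-\beta}.$$

**Step 5: subsampling.** By Steps 3 and 4 and by (8), the regret against the best pair of the block is at most $C\ell^6\rho(\gamma)$. If $n=N$, we are done. Otherwise $N\ge\nu\ge T^{d/(2\beta+2)}$, so $\rho(\gamma)=T^{\beta/(\beta+1)}$ and $\varepsilon\le T^{-1/(\beta+1)}$. Ignoring the pairs outside the block then adds at most $T\varepsilon\le\rho(\gamma)$. □

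### A.5 Proof of Corollary 1

Write $g_O,g_A$ and $\beta_O,\beta_A,\beta_0$ for the quantities in (2) at $\gamma=\gamma_O,\gamma_A,0$. The function $g\mapsto gd/(\alpha+g)$ is strictly increasing, and it exceeds $\kappa$ exactly when $2g>\kappa$.

If $\alpha\ge\min\{\kappa,2\}$, then $g_O=\alpha$, so $\beta_O=\beta_0$. If $\alpha<2$ and $\kappa\ge4$, then $2g_O\le\kappa$, so $\beta_O=\kappa=\beta_0$. These two cases cover the complement of the region. In both, the upper bound of Theorem 1(1) meets the lower bound of Theorem 1(3).

Inside the region we have $\kappa>1$, so $\gamma_A<\gamma_O$ and $g_A<g_O$. Also $2g_O>\kappa$. Hence $\beta_A<\beta_O$, and both exponents of $\rho(\gamma_A)$ are strictly smaller than those of $\rho(\gamma_O)$. Thus $\rho(\gamma_A)\le\rho(\gamma_O)^{1-c}$. Combine the upper bound of Theorem 1(2) with the lower bound of Theorem 1(1). □

### A.6 Proof of Corollary 2

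Let $f(r)=r/(1+r)$, so that $\beta=\max\{\kappa,\,d\,f(g/\alpha)\}$. For $\kappa\le1$ we have $\gamma_O=\gamma_A$. The ratio $\gamma_O/\gamma_A$ equals $(\kappa+1)/2$ for $1\le\kappa\le2$, and $(\kappa+1)/\kappa$ for $\kappa\ge2$. Hence $g_O\le\frac32g_A$ in all cases. With $r=g_A/\alpha\ge1$, and using $g_O\le2\alpha$,

$$\frac{\beta_O}{\beta_A}\le\frac{f(3r/2)}{f(r)}=\frac{3+3r}{2+3r}\le\frac65,\qquad\qquad\frac{\beta_O}{\beta_0}\le\frac{f(2)}{f(1)}=\frac43.$$

Multiplying $\beta$ by $s\ge1$ multiplies each exponent in (2) by at most $s$. So $\rho(\gamma_O)\le\rho(\gamma_A)^{6/5}$ and $\rho(\gamma_O)\le\rho(0)^{4/3}$. Both inequalities now follow from Theorem 1, and neither uses smoothness.

For sharpness, take $T=N^2$, $M=I$ and $k/k^*\sim\mathrm{Beta}(2,2)$, which is smooth with $\kappa=2$.

- Let $a^*,b^*<1$, and let $a_i/a^*$ and $b_j/b^*$ be $\mathrm{Beta}(1,\frac43)$, so that $\alpha=\frac43$. Then $R_M\approx N$ and $R_O\approx N^{6/5}$.
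- Let $a_i$ and $b_j$ be uniform on $[0,1]$, so that $\alpha=1$ and $a^*=b^*=1$. Then $R_M\approx N$ and $R_O\approx N^{4/3}$. □
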